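# The Exact Redundancy of Optimistic Stochastic Laws in Finite-Context Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sunehag and Hutter for agents built from stochastic laws asks that the laws be dominant, so that they merge with the truth, and optimistic, so that together they do not underestimate the optimal value. We determine how far these demands can be reconciled in the kind of environment used to illustrate that theorem. Here the features are conditionally independent, have positive probabilities, and depend on the action and a bounded context. For every finite set of laws and almost every such environment, eventual optimism almost surely forces a log-loss redundancy of at least $(\kappa-o(1))\ln n\ln\ln n$ after $n$ steps. The constant $\kappa>0$ is explicit, and two laws can come arbitrarily close to it. We also find the exact constant when optimism is relaxed by a slack of order $\sqrt{\ln\ln n/n}$. In almost every such environment, finitely many laws with the logarithmic redundancy of context tree weighting therefore underestimate the optimal value infinitely often, however they are localized or factorized.

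**Keywords:** reinforcement learning, laws, optimism, dominance, redundancy, lower bounds

## 1 Introduction

Sunehag and Hutter [13] build environments from stochastic laws, each of which predicts some features in some situations. Their convergence result [13, Theorem 2], which continues [12], has two hypotheses. The truth must be absolutely continuous with respect to each law, and the laws must always generate an environment at least as valuable as the truth.

The intended examples are laws based on the Krichevsky-Trofimov (KT) estimator [6] and on context tree weighting (CTW) [14, 15]. These do not quite meet the first hypothesis, since a KT mixture gives probability zero to any prescribed limiting frequency. They do dominate the truth up to a factor polynomial in time. The obvious way to improve the theorem is thus to admit polynomial dominance, and to obtain optimism from a rich enough finite collection of such laws.

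We show that this is impossible, and we find exactly how much dominance has to be given up. In environments with a bounded context, positive probabilities and conditionally independent features, eventually optimistic laws lose a factor of at least $n^{(\kappa-o(1))\ln\ln n}$ in likelihood, for almost every parameter. The constant $\kappa$ is best possible. It equals 1 for independent Bernoulli features, whatever their number, and it never exceeds the number of contexts. For dense countable classes, where absolute continuity alone is attainable, we show that it is incompatible with optimism that holds at all times with probability bounded away from zero.

The benchmark without optimism is Rissanen's bound [8], by which the redundancy for $d$ parameters is $\frac d2\ln n$ almost everywhere. Our bound is of strictly higher order, and its constant is not a parameter count.

The iterated logarithm originates in time-uniform estimation, where lower bounds begin with Farrell [4]. For general models, [3] bounds deterministic confidence widths at infinitely many times, and [1] bounds expected stopping times at all but a sparse set of scales. Both concern i.i.d. data and lose a constant factor. The sharp constant for intervals centred at the sample mean appears in [7]. To bound redundancy we need the sharp constant at almost all scales of a single run, for arbitrary upper estimates and under the agent's own actions. We must also account for laws that create optimism now by distorting later predictions. We know of no earlier lower bound on the redundancy of optimism that exceeds order $\ln n$.

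Several tools are borrowed. The running maximum that defines $\kappa$ is a discrete-time instance of the representation of Bank and El Karoui [2]. We also use Shtarkov's sum [10] and testing by betting [9]. Tilting a model towards valuable outcomes is familiar from [5].

**Outline.** Section 2 recalls laws and defines the environments. Section 3 defines the constant and proves the lower bound, the matching construction and the result for dense classes. Section 4 concludes.

## 2 Background

### 2.1 Laws and the optimistic agent

Actions come from a finite set $\mathcal A$. Observations are vectors $x=(x^1,\dots,x^m)$ in a finite set $\mathcal O=\prod_j\mathcal O_j$. The reward $r(x)\in[0,1]$ is a function of $x^1$ that attains both 0 and 1. A history is $h_t=a_0x_1\cdots a_{t-1}x_t$, and an environment $\nu$ specifies distributions $\nu(x|h,a)$. For a discount $\gamma\in[0,1)$, the value $V^\pi_\nu(h_t)$ is the expectation of $\sum_{u\ge0}\gamma^ur(x_{t+u+1})$, and $V^*_\nu=\max_\pi V^\pi_\nu$.

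**Definition 1 (Stochastic laws [13]).** *A law $\tau$ assigns to each $(h,a)$ a set $J_\tau(h,a)$ of features and a distribution $\tau(\cdot|h,a)$ on them. It is silent when the set is empty. It is a restriction of $\nu$ if its distributions are marginals of those of $\nu$.*

*A finite set $\mathcal T$ of laws is complete if, at every $(h,a)$, the sets of some of its laws partition the features. Let $\mathcal P(h,a)$ consist of the products of the predictions over all such partitions. The class $\Xi(\mathcal T)$ contains every $\nu$ with $\nu(\cdot|h,a)\in\mathcal P(h,a)$ for all $h,a$.*

Choices at different histories are unconstrained. Hence the optimistic value $U(h)=\max_{\nu\in\Xi(\mathcal T)}V^*_\nu(h)$ satisfies

$$U(h)=\max_a\max_{p\in\mathcal P(h,a)}\sum_xp(x)\big[r(x)+\gamma U(hax)\big].\tag{1}$$

The *optimist* picks a maximizing pair $(a_t,p_t)$ at $h_t$, breaking ties by a fixed rule, and plays $a_t$. The optimism hypothesis of [13] is that $U(h)\ge V^*_\mu(h)$ for all $h$, where $\mu$ is the true environment.

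### 2.2 Context environments

Fix a depth $D\ge0$. The context $s_t\in S=\mathcal O^D$ consists of the last $D$ observations, with a fixed padding at the start. We write $sx$ for the context that follows $s$ when $x$ is observed.

**Definition 2 (Context environments).** *Let $\Theta$ be the set of families $\theta=(\theta_{s,a,j})$ of strictly positive distributions on the sets $\mathcal O_j$. The environment $\mu_\theta$ predicts $\mu_\theta(x|s,a)=\prod_j\theta_{s,a,j}(x^j)$. Its optimal value in context $s$ is $V_\theta(s)$.*

Binary features with $D=0$ and one action give Example 1 of [13]. A single binary feature gives context tree environments, as in its Example 2. Taking $m=D=1$ gives Markov decision processes with positive transition probabilities.

Suppose that $\theta$ has a unique optimal action $\pi(s)$ in every context. Let $P$ be the transition matrix of the contexts under $\pi$, let $\rho>0$ be its stationary distribution, and put $R=(I-\gamma P)^{-1}$ and $V=V_\theta$. With $x$ drawn from $\mu_\theta(\cdot|s,\pi(s))$, define

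$$\delta(s,x)=r(x)+\gamma V(sx)-V(s),\qquad \delta_j(s,z)=\mathbb E[\delta(s,x)\mid x^j=z],$$

$$\sigma^2(s)=\mathbb E\,\delta(s,x)^2,\qquad \bar\sigma^2(s)=\sum_j\mathbb E\,\delta_j(s,x^j)^2.$$

Both $\delta$ and $\delta_j$ have mean zero. Independence gives $\bar\sigma\le\sigma$, with equality if $m=1$.

We call $\theta$ *regular* if the optimal actions are unique and $\bar\sigma(s)>0$ for all $s$. The regular parameters form an open set $\Theta_0$, on which $\pi$ is locally constant and the quantities above are smooth.

The set $\Theta_0$ has full Lebesgue measure. Indeed, for a fixed stationary policy, the advantages of the other actions and the numbers $\bar\sigma^2(s)$ are rational functions of $\theta$. None of them vanishes when the policy's actions all have the same distribution and the other actions have a different mean reward.

Let $v$ be a direction tangent to $\Theta$. Differentiating the Bellman equation gives

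$$\partial_vV(s)=\sum_{s'}R(s,s')\sum_{j,z}v_{s',\pi(s'),j}(z)\,\delta_j(s',z).\tag{2}$$

The Fisher information of one step is $\mathcal I_v(s,a)=\sum_{j,z}v_{s,a,j}(z)^2/\theta_{s,a,j}(z)$. Put $\|v\|^2=\sum_s\rho(s)\mathcal I_v(s,\pi(s))$. By Cauchy-Schwarz,

$$b(s):=\max_{\|v\|\le1}\partial_vV(s)=\Big(\sum_{s'}\frac{R(s,s')^2\bar\sigma^2(s')}{\rho(s')}\Big)^{1/2}>0.\tag{3}$$

**Conventions.** We write $\mathbb E_t$ for expectation given $h_t$, and set

$$\epsilon_t=\sqrt{2\ln\ln t/t},\qquad B_n=\sum_{t<n}\epsilon_t^2\sim2\ln n\ln\ln n,$$

with $\epsilon_t=\epsilon_{16}$ for $t<16$. Unless stated otherwise, asymptotic statements hold almost surely, and their constants may depend on $\theta$ and on the run.

A martingale converges on the event that its conditional variances are summable. By Kronecker's lemma, martingale increments of size $O(1)$, $O(\epsilon_t)$ and $O(\epsilon_t^2)$ therefore sum to $o(n)$, $o(B_n)$ and $O(1)$ respectively. We also use the law of the iterated logarithm [11]: a martingale $M$ with bounded increments and predictable variation $\langle M\rangle_t\to\infty$ has

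$$\limsup_t\frac{|M_t|}{\sqrt{2\langle M\rangle_t\ln\ln\langle M\rangle_t}}=1.$$

## 3 The price of optimism

Throughout, $\mathcal T$ is finite and complete, and its optimist acts in $\mu_\theta$. We abbreviate $\mu_t=\mu_\theta(\cdot|s_t,a_t)$.

**Definition 3 (Redundancy).** *With $J=J_\tau(h_t,a_t)$ in each term, and with silent laws contributing zero, let*

$$L_n=\sum_{\tau\in\mathcal T}\sum_{t<n}\ln\frac{\mu_t(x_{t+1}|_J)}{\tau(x_{t+1}|_J\mid h_t,a_t)}.$$

**Definition 4 (Optimism with slack).** *Let $G_t=U(h_t)-V_\theta(s_t)$. For real $\alpha$, the laws are $\alpha$-optimistic on a run if $\liminf_tG_t/\epsilon_t\ge-\alpha$.*

Call the laws *eventually optimistic* if $G_t\ge0$ for all large $t$. This is weaker than the hypothesis of [13]. It implies $0$-optimism, and it follows from $\alpha$-optimism for any $\alpha<0$.

**Lemma 1 (Redundancy and dominance).** *Almost surely,*

$$L_n\ge\sum_{t<n}\ln\frac{\mu_t(x_{t+1})}{p_t(x_{t+1})}-O(1).$$

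*If each law $\tau$ is a restriction of an environment $\nu_\tau$, then also*

$$L_n\le\sum_\tau\ln\frac{\mu_\theta(h_n)}{\nu_\tau(h_n)}+O(1).$$

*Proof.* Let $q_t$ be a distribution on some of the features, where both $q_t$ and the features are determined by $h_t$. The product of the likelihood ratios $q_t/\mu_t$ is a nonnegative martingale, so

$$\sum_{t<n}\ln(\mu_t/q_t)\ge-O(1).\tag{4}$$

Since $\mu_t$ is a product, $\ln(\mu_t/p_t)$ is the sum of the terms of $L_n$ for the laws used in $p_t$. Applying (4) to the unused terms of each law proves the first claim.

For the second, put $q_t(x)=\mu_t(x|_J)\,\nu_\tau(x\mid h_t,a_t,x|_J)$. The one-step ratio $\mu_t/\nu_\tau$ is the product of $\mu_t(x|_J)/\tau(x|_J)$ and $\mu_t/q_t$. Now apply (4). ■

Thus absolute continuity with respect to all the laws gives $L_n=O(1)$, and polynomial dominance gives $L_n=O(\ln n)$.

**The constant.** We first describe the idea. To cover its estimation error, an $\alpha$-optimistic model must add about $(b(s)-\alpha)\epsilon_t$ to its value in context $s$. Multiplying a prediction by $1+\epsilon_ty\,\delta$ adds about $\epsilon_ty\sigma^2$ to the value and costs about $\epsilon_t^2y^2\sigma^2/2$ in log-loss. Later predictions also add to the present value, so the cheapest choice of $y$ can depend on the past.

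Fix $\theta\in\Theta_0$ and put $f=b-\alpha$. Define $W$ on $S\times[0,\infty)$ by

$$W(s,z)=\sigma^2(s)z+\gamma\sum_{s'}P(s,s')\max\{f(s'),W(s',\gamma z)\}.$$

On each $S\times[0,Z]$ the right side is a contraction. Its fixed point is continuous in $(z,\theta,\alpha)$, and $W(s,z)-\sigma^2(s)z$ is nondecreasing in $z$. Hence the index

$$\ell(s)=\min\{z\ge0:W(s,z)\ge f(s)\}$$

is continuous in $(\theta,\alpha)$. Along a sequence of contexts, let

$$y_t=\max_{u\ge0}\gamma^u\ell(s_{t-u})=\max\{\gamma y_{t-1},\ell(s_t)\},\qquad\lambda_t=y_t-\gamma y_{t-1}\ge0.$$

On a run that starts at time 0 we take $y_{-1}=0$.

**Definition 5 (Price of optimism).** *Let $\kappa_\alpha(\theta)=\mathbb E[\sigma^2(s_0)y_0^2]$, where $(s_t)_{t\in\mathbb Z}$ is the stationary chain with transition matrix $P$.*

**Lemma 2 (Properties of the index).** *If the future contexts follow $P$, then*

$$W_t:=\mathbb E_t\sum_{u\ge0}\gamma^u\sigma^2(s_{t+u})y_{t+u}\ge f(s_t),\tag{5}$$

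*with equality when $\lambda_t>0$. In the stationary chain, $\mathbb E[\lambda_0f(s_0)]=\kappa_\alpha$. The constant $\kappa_\alpha$ is continuous in $\alpha$, and it is positive for $\alpha<\max_sb(s)$.*

*Proof.* By the definition of $\ell$, we have $\max\{f(s),W(s,z)\}=W(s,\max\{z,\ell(s)\})$. Therefore

$$W(s_t,y_t)=\sigma^2(s_t)y_t+\gamma\mathbb E_tW(s_{t+1},y_{t+1}),$$

and iterating gives $W_t=W(s_t,y_t)\ge f(s_t)$. If $\lambda_t>0$, then $y_t=\ell(s_t)>0$, so equality holds.

In the stationary chain $y_0=\sum_{u\ge0}\gamma^u\lambda_{-u}$. Shifting time shows that any bounded process $g_t$ that is jointly stationary with the chain satisfies

$$\mathbb E\Big[\lambda_0\sum_{u\ge0}\gamma^ug_u\Big]=\mathbb E[y_0g_0].\tag{6}$$

Taking $g_t=\sigma^2(s_t)y_t$ gives $\mathbb E[\lambda_0f(s_0)]=\mathbb E[\lambda_0W_0]=\kappa_\alpha$.

Continuity is inherited from $\ell$. If $\kappa_\alpha=0$, then $\ell=0$, and (5) gives $f\le0$. ■

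**Example 1 (No context, or no foresight).** If $D=0$, then $b=\sigma/(1-\gamma)$ and $\ell=(1-\gamma)f_+/\sigma^2$. Hence $\kappa_\alpha=(1-\alpha/b)_+^2$, and $\kappa_0=1$ for any number of features. If instead $\gamma=0$, then $b=\sigma/\sqrt\rho$ and $\ell=f_+/\sigma^2$, which gives $\kappa_0=|S|$.

**Example 2 (General range).** With expectations taken under $\rho$,

$$\mathbb E\bar\sigma^2/\mathbb E\sigma^2\le\kappa_0\le|S|.$$

For the left inequality, (5), Minkowski's inequality in (3) and $\rho R=\rho/(1-\gamma)$ give

$$\mathbb E[\sigma^2y_0]\ge(1-\gamma)\mathbb Eb\ge(\mathbb E\bar\sigma^2)^{1/2},$$

and Cauchy-Schwarz applies. For the right one, suppose that $g:S\to[0,\infty)$ satisfies $R(\sigma^2g)\ge b$. Lemma 2 and (6) give $\kappa_0\le\mathbb E[\sigma^2y_0g]$, so $\kappa_0\le\mathbb E[\sigma^2g^2]$. Now take $g=\bar\sigma/(\sigma^2\sqrt\rho)$.

As $\gamma\to1$ we have $(1-\gamma)R(s,s')/\rho(s')\to1$, and a constant $g$ shows that the left inequality is asymptotically tight. For binary context trees the price thus goes from $2^D$ at $\gamma=0$ to 1 in the limit, along discounts for which $\theta$ is regular.

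**The lower bound.** We need three further lemmas. Let

$$N_t=\mathbf 1[a_t\ne\pi(s_t)],\qquad A_n=\sum_{t<n}\epsilon_tN_t,\qquad\delta_t=\delta(s_t,x_{t+1}).$$

Uniqueness of the optimal actions gives a $\Delta>0$ such that every other action loses at least $\Delta$ in optimal action value. In particular $\mathbb E_t\delta_t\le-\Delta N_t$.

**Lemma 3 (Averages along the run).** *Let $g(s,z)$ be Lipschitz for $0\le z\le\max\ell$. Put $g_t=g(s_t,\gamma y_{t-1})$, and let $\bar g$ be its mean in the stationary chain. Then*

$$\sum_{t<n}(g_t-\bar g)=o(n)+O\Big(\sum_{t<n}N_t\Big),\qquad\sum_{t<n}\epsilon_t^2(g_t-\bar g)=o(A_n+B_n).$$

*In particular,*

$$\sum_{t<n}\epsilon_t^2\lambda_tf(s_t)\quad\text{and}\quad\sum_{t<n}\epsilon_t^2y_t^2\delta_t^2\quad\text{both equal}\quad\kappa_\alpha B_n+o(A_n+B_n).\tag{7}$$

*Proof.* Under $\pi$, the pair $(s_t,\gamma y_{t-1})$ is a Markov chain. Two copies can be coupled so that their contexts agree forever after a time with geometric tails. From then on their second coordinates approach each other at rate $\gamma$. Hence $\psi(s,z)=\sum_{u\ge0}(\mathbb E_{s,z}g_u-\bar g)$ is bounded.

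Along the actual run, $g_t-\bar g=\psi_t-\mathbb E_t\psi_{t+1}+O(N_t)$. This is a telescoping term, plus a bounded martingale increment, plus $O(N_t)$. Summing gives the first formula. Summing by parts with weights $\epsilon_t^2$ gives $O(1+\sum_{t<n}\epsilon_t^2N_t)$, which is $o(A_n+B_n)$.

For (7), use Lemma 2 and $\mathbb E_t\delta_t^2=\sigma^2(s_t)+O(N_t)$. ■

The next lemma says that an upper estimate which is eventually valid is rarely close to the truth.

**Lemma 4 (Tight epochs are rare).** *Fix a deterministic policy and a function $Y$ from histories to $(-\infty,\infty]$, neither depending on $\theta$. Fix also a context $s$, a direction $v$, and numbers $\omega>1$ and $0<\beta<1$.*

*Let $t_k=\lceil\omega^k\rceil$ and $e_k=\epsilon_{t_k}$. Let $Y_k$ be the minimum of $Y(h_t)$ over the epoch $t_{k-1}<t\le t_k$, and let $I_k=\sum_{t<t_k}\mathcal I_v(s_t,a_t)$. Call epoch $k$ tight if*

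$$I_k\le\beta t_k\quad\text{and}\quad Y_k<V_{\theta+e_kv}(s).$$

*For almost every $\theta\in\Theta_0$ with $\partial_vV(s)>0$, the following holds almost surely. If $Y(h_t)\ge V_\theta(s)$ for all large $t$, then $\sum_{k\text{ tight}}1/k<\infty$.*

*Proof.* By Fubini's theorem and a countable covering, we may restrict attention to a compact segment $\{\theta_0+uv:u\in\Lambda\}\subset\Theta_0$ on which the value of $s$ is strictly increasing in $u$. It suffices to treat almost every $u$ in a compact interval $\Lambda'$ in the interior of $\Lambda$. Write $\mathbb P_u$ for the distribution of the run. Constants in this proof are deterministic and uniform in $u$.

Clip $Y_k$ to the range of the increasing function and apply its inverse. The hypothesis then reads $Y_k\ge u$ for large $k$, and the second condition for tightness reads $Y_k<u+e_k$.

*Step 1: the estimate keeps a small margin.* The score $\partial_u\ln\mathbb P_u(h_t)$ is a martingale with bounded increments. Summing over histories of length $t$, we obtain

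$$\sum_h\max_{u\in\Lambda}\mathbb P_u(h)\le1+\int_\Lambda\sum_h|\partial_u\mathbb P_u(h)|\,du=O(\sqrt t).$$

Put $\phi_k=k^{-2}t_k^{-1/2}$. Each history satisfies $u\le Y_k<u+\phi_k$ for an interval of $u$ of length at most $\phi_k$, so

$$\int_\Lambda\mathbb P_u(u\le Y_k<u+\phi_k)\,du=O(k^{-2}).$$

By Borel-Cantelli, for almost every $u$ the hypothesis almost surely implies one of the events

$$H_K(u)=\{Y_k\ge u+\phi_k\text{ for all }k\ge K\}.$$

We may therefore fix $K$ and work on $H_K(u)$.

*Step 2: a change of measure.* The increments of $\ln(\mathbb P_u/\mathbb P_{u+e_k})$ are $O(e_k)$. Under $\mathbb P_u$ they have conditional means $\frac12e_k^2\mathcal I_v(s_t,a_t)+O(e_k^3)$. Since $t_ke_k^2=2\ln k+O(1)$, the first $t_k$ of these means sum to at most $\beta\ln k+O(1)$ when $I_k\le\beta t_k$.

Put $\beta'=(1+\beta)/2$. Azuma's inequality gives a $c>0$ such that

$$\mathbb P_u\big(I_k\le\beta t_k\text{ and }\mathbb P_u(h_{t_k})>k^{\beta'}\mathbb P_{u+e_k}(h_{t_k})\big)=O(k^{-c}).\tag{8}$$

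*Step 3: first violations.* Put $w=6/\ln\omega$. For large $k$, we have $\phi_i\ge e_k$ whenever $i\le k-w\ln k$. Let $F_k(u)$ be the event that the first index $i\ge K$ with $Y_i<u$ exists and lies in $(k-w\ln k,k]$. This event is determined by $h_{t_k}$.

For large $k$, if $H_K(u)$ holds and epoch $k$ is tight, then $F_k(u+e_k)$ holds. By (8),

$$\frac1k\,\mathbb P_u(H_K(u),\ k\text{ tight})\le O(k^{-1-c})+k^{\beta'-1}\,\mathbb P_{u+e_k}(F_k(u+e_k)).$$

For a fixed $u$ and a run with first index $i$, the event $F_k(u)$ holds for only $O(1+\ln i)$ values of $k$, all at least $i$. Hence $\sum_kk^{\beta'-1}\mathbf 1[F_k(u)]$ is bounded by a constant.

Integrate the last display over $\Lambda'$, substitute $u$ for $u+e_k$ in its final term, and sum over large $k$. The total is finite, which proves the lemma. ■

To turn optimism into redundancy, we bet against the optimist's own value.

**Lemma 5 (Betting against the optimist).** *Let $\eta_t\ge0$ be determined by $h_t$, with $\eta_{-1}=0$ and $\eta_t$ at most a constant times $\epsilon_t$. Put $d_t=\delta_t+\gamma G_{t+1}-G_t$. Almost surely,*

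$$L_n\ge\sum_{t<n}(\eta_t-\gamma\eta_{t-1})G_t-\sum_{t<n}\eta_t\delta_t-\frac12\sum_{t<n}\eta_t^2d_t^2-O(1).\tag{9}$$

*Proof.* By (1), the function $d_t(x)=r(x)+\gamma U(h_ta_tx)-U(h_t)$ has mean zero under $p_t$. It is bounded by $1/(1-\gamma)$, and $d_t(x_{t+1})=d_t$. So $q_t(x)=p_t(x)(1-\eta_td_t(x))$ is a distribution for all large $t$. Lemma 1 and (4) give

$$L_n\ge\sum_t\ln(1-\eta_td_t)-O(1),$$

where finitely many initial terms are omitted. Now use

$$\ln(1+z)\ge z-z^2/2-|z|^3\qquad(|z|\le1/2)\tag{10}$$

and $\sum_t\epsilon_t^3<\infty$, and collect the coefficients of each $G_t$. ■

**Theorem 1 (Lower bound on the redundancy of optimistic laws).** *Let $\mathcal T$ be any finite complete set of laws and let $\alpha\in\mathbb R$. For almost every $\theta\in\Theta$, almost surely on the event that the laws are $\alpha$-optimistic,*

$$\liminf_{n\to\infty}\frac{L_n}{\ln n\ln\ln n}\ge\kappa_\alpha(\theta).$$

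*Proof.* Apply Lemma 4 to the optimist for every $s$ and all rational $v,\omega,\beta$ and $\zeta\in(0,1)$, with

$$Y(h_t)=\begin{cases}U(h_t)+(\alpha+\zeta)\epsilon_t&\text{if }s_t=s,\\ \infty&\text{otherwise.}\end{cases}$$

Fix a regular $\theta$ outside the countably many exceptional sets, a rational $\zeta$, and an $\alpha$-optimistic run. The hypothesis of the lemma holds on this run. Below, $C$ denotes constants that do not depend on $\zeta$. At all late times $G_t\ge-(\alpha+1)\epsilon_t$, and hence

$$|G_t|\le G_t+C\epsilon_t.\tag{11}$$

*Most epochs are good.* By (3) we can choose $\beta$ and rational directions $v_s$ with

$$\|v_s\|^2<\beta<1,\qquad\partial_{v_s}V(s)>\max\{0,b(s)-\zeta\}.$$

If $\omega$ is close enough to 1, then $V_{\theta+e_kv_s}(s)\ge V(s)+(b(s)-\zeta)\epsilon_t$ throughout every late epoch $k$.

Call an epoch *atypical* if $I_k>\beta t_k$ for some $v_s$. Call it *bad* if it is atypical, or tight for some pair $(s,v_s)$. Throughout every late epoch that is not bad,

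$$G_t\ge(f(s_t)-2\zeta)\epsilon_t.\tag{12}$$

Give time $t$ the weight $\epsilon_t^2$. Epoch $k$ then weighs $O(\ln k)$. By Lemma 4 and Kronecker's lemma, only $o(\ln n)$ of the epochs before time $n$ are tight. Together they weigh $o(B_n)$.

By the first formula of Lemma 3, a late atypical epoch $k$ has $\sum_{t<t_k}N_t\ge ct_k$ for some $c>0$. It follows that $A_n\ge c\sqrt{t_k}$ for $n\ge t_k$. If $k$ is the last atypical epoch completed by time $n$, then all atypical epochs up to $n$ weigh at most $B_{t_k+1}+O(\ln\ln n)$, which is $o(A_n+B_n)$. Thus the bad epochs up to $n$ weigh $o(A_n+B_n)$.

*The bet.* Use Lemma 5 with $\eta_t=(y_t+\zeta)\epsilon_t$. Up to a summable error, $\eta_t-\gamma\eta_{t-1}$ equals $\epsilon_t(\lambda_t+(1-\gamma)\zeta)$.

In good epochs we use (12), and in bad ones $G_t\ge-C\epsilon_t$. Together with (7), this gives

$$\sum_{t<n}\epsilon_t\lambda_tG_t\ge(\kappa_\alpha-C\zeta)B_n-o(A_n+B_n).$$

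By (11), the first sum in (9) is therefore at least

$$(\kappa_\alpha-C\zeta)B_n+(1-\gamma)\zeta\sum_{t<n}\epsilon_t|G_t|-o(A_n+B_n).$$

For the second sum, $\mathbb E_t\delta_t\le-\Delta N_t$ gives

$$-\sum_{t<n}\eta_t\delta_t\ge\zeta\Delta A_n-o(B_n).$$

For the third, we have $d_t^2\le\delta_t^2+C(|G_t|+|G_{t+1}|)$, so (7) gives

$$\frac12\sum_{t<n}\eta_t^2d_t^2\le\Big(\frac{\kappa_\alpha}2+C\zeta\Big)B_n+C\sum_{t<n}\epsilon_t^2|G_t|+o(A_n+B_n).$$

Since $C\epsilon_t^2\le(1-\gamma)\zeta\epsilon_t$ for large $t$, the net contribution of the terms in $|G_t|$ is bounded below. We conclude that

$$L_n\ge(\kappa_\alpha/2-C\zeta)B_n+\zeta\Delta A_n-o(A_n+B_n).$$

The term $\zeta\Delta A_n$ absorbs the part of the error that involves $A_n$. Divide by $B_n/2$, let $n\to\infty$, and then let $\zeta\to0$. ■

**Corollary 1 (Polynomial dominance excludes optimism).** *Suppose that each law in $\mathcal T$ is a restriction of an environment $\nu_\tau$ with $\nu_\tau(h_n)\ge(n+1)^{-C_\theta}\mu_\theta(h_n)$ for all $\theta$ and $h_n$. Then for almost every $\theta$, almost surely,*

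$$\liminf_{t\to\infty}\frac{U(h_t)-V_\theta(s_t)}{\epsilon_t}\le-\max_sb(s)<0.$$

*Proof.* Lemma 1 gives $L_n=O(\ln n)$. By Theorem 1 and Lemma 2, the laws are almost surely not $\alpha$-optimistic for any rational $\alpha<\max_sb(s)$. ■

The corollary covers every finite complete collection of restrictions of KT or Laplace estimators on the contexts $S$, and of CTW mixtures deep enough to contain the environments. No choice of priors or binarizations helps as long as the dominance stays polynomial.

**Laws that attain the bound.** Let $\hat\theta_t$ be the KT estimate at $h_t$, which adds $1/2$ to every count. Hats denote quantities computed from $\hat\theta_t$. In particular $\hat y_t=\max_{u\le t}\gamma^u\hat\ell(s_{t-u})$, with the current index used in every term.

The first law always predicts all features. If $\hat\theta_t$ is regular, $a=\hat\pi(s_t)$ and $\epsilon_t\hat y_t\le(1-\gamma)/2$, then

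$$\tau_1(x|h_t,a)=\mu_{\hat\theta_t}(x|s_t,a)\big(1+\epsilon_t\hat y_t\hat\delta(s_t,x)\big).$$

This is a distribution, because $\hat\delta$ has mean zero and the last factor lies in $[1/2,3/2]$. In all other cases $\tau_1$ predicts $\mu_{\hat\theta_t}(\cdot|s_t,a)$.

The second law causes exploration. Let $T_i=2^{2^i}$ for $i\ge1$, and let $a^{(i)}$ cycle through $\mathcal A$. The law $\tau_2$ is silent except in those windows $T_i\le t<T_i+i$ whose first action is $a^{(i)}$. There it gives mass $1-1/i$ to a fixed observation with reward 1, and spreads the remaining mass uniformly over $\mathcal O$.

**Theorem 2 (Matching upper bound).** *Let $\alpha\in\mathbb R$ and $\mathcal T=\{\tau_1,\tau_2\}$. For every regular $\theta$, almost surely the laws are $\alpha$-optimistic and*

$$\limsup_{n\to\infty}\frac{L_n}{\ln n\ln\ln n}\le\kappa_\alpha(\theta).$$

*Moreover, only $O((\ln\ln n)^2)$ of the optimist's first $n$ actions are suboptimal.*

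*Proof.* *Step 1: consistency.* The estimate for a pair $(s,a)$ either converges to the truth or is eventually constant. Its entries are therefore bounded below along the run.

At time $T_i$, an action other than $a^{(i)}$ is predicted only by $\tau_1$, which gives reward 0 a probability bounded away from zero. Its optimistic value is thus bounded away from $1/(1-\gamma)$. The optimistic value of $a^{(i)}$ is at least $(1-1/i)(1-\gamma^i)/(1-\gamma)$. Hence $a_{T_i}=a^{(i)}$ for all large $i$.

Given $h_{T_i-D}$, every context has probability bounded away from zero at time $T_i$. By the conditional Borel-Cantelli lemma, every pair $(s,a)$ occurs infinitely often. So $\hat\theta_t\to\theta$.

*Step 2: the actions.* Choose $u_0$ with $\gamma^{u_0}/(1-\gamma)<\Delta/4$. All counts tend to infinity, so $\tau_1$ approaches $\mu_\theta$ uniformly over the continuations of $h_t$ of length at most $u_0$. If $[t,t+u_0)$ meets no window, the optimistic action values are therefore within $\Delta/4+o(1)$ of the true optimal ones. At all late times of this kind, $a_t=\pi(s_t)$.

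This proves $\sum_{t<n}N_t=O((\ln\ln n)^2)$. In particular $A_n=o(B_n)$. By Lemma 3, the pair $(s,\pi(s))$ occurs $(\rho(s)+o(1))t$ times before time $t$.

*Step 3: the estimation error.* The centred counts are martingales with bounded increments. The law of the iterated logarithm thus shows that the estimates for the pairs $(s',\pi(s'))$ have error $O(\epsilon_t)$. Near $\theta$ the optimal value depends only on these pairs. So (2) gives $V_{\hat\theta_t}(s)-V(s)=M_t/t+o(\epsilon_t)$, where

$$M_t=\sum_{u<t}(1-N_u)\frac{R(s,s_u)}{\rho(s_u)}\sum_j\delta_j(s_u,x^j_{u+1}).$$

This martingale has bounded increments and predictable variation $(b(s)^2+o(1))t$. Hence

$$V_{\hat\theta_t}(s)\ge V(s)-(b(s)+o(1))\epsilon_t.\tag{13}$$

*Step 4: optimism.* As an environment, $\tau_1$ belongs to $\Xi(\mathcal T)$, so $U(h_t)\ge V^\pi_{\tau_1}(h_t)$. Keep $\hat\delta$ fixed at its time-$t$ value. Telescoping gives

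$$V^\pi_{\tau_1}(h_t)-V_{\hat\theta_t}(s_t)=\mathbb E^\pi_{\tau_1}\Big[\sum_{u\ge0}\gamma^u\hat\delta(s_{t+u},x_{t+u+1})\,\Big|\,h_t\Big].$$

The terms with $u>(\ln t)^2$ total $o(\epsilon_t)$. On any continuation under $\pi$ of at most $(\ln t)^2$ steps, the estimate moves by $O((\ln t)^2/t)=o(\epsilon_t)$. By continuity of $\ell$, the conditional mean of $\hat\delta$ under $\tau_1$ at step $t+u$ is therefore

$$\epsilon_t\big(\sigma^2(s_{t+u})y_{t+u}+o(1)\big),$$

uniformly over these continuations. On them, $\tau_1$ also approaches $\mu_\theta$ uniformly. The expectation above is thus $\epsilon_t(W_t+o(1))$. Combining this with (5) and (13) yields $G_t\ge-(\alpha+o(1))\epsilon_t$.

*Step 5: redundancy.* The law $\tau_2$ loses at most $i\ln(i|\mathcal O|)$ in window $i$, hence $o(\ln n)$ in total. Write $\hat\mu_t=\mu_{\hat\theta_t}(\cdot|s_t,a_t)$. The KT bound [6] gives $\sum_{t<n}\ln(\mu_t/\hat\mu_t)\le O(\ln n)$.

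At late times, $\tau_1$ differs from $\hat\mu_t$ only if $N_t=0$. Put $z_t=(1-N_t)\epsilon_t\hat y_t\hat\delta(s_t,x_{t+1})$ at these late times, and $z_t=0$ whenever no tilt is applied. By (10),

$$L_n\le O(\ln n)-\sum_{t<n}z_t+\frac12\sum_{t<n}z_t^2.$$

By (7) and consistency, the last term is at most $(\kappa_\alpha/2+o(1))B_n$. It remains to show that $\sum_{t<n}z_t=o(B_n)$.

Let $\chi_t=1-\sum_x\sqrt{\mu_t(x)\hat\mu_t(x)}$. The process

$$\prod_{t<n}\frac{\sqrt{\hat\mu_t(x_{t+1})/\mu_t(x_{t+1})}}{1-\chi_t}$$

is a nonnegative martingale, so the KT bound implies $\sum_{t<n}\chi_t=O(\ln n)$. Since $z_t$ has mean zero under $\hat\mu_t$, we have $|\mathbb E_tz_t|=O(\epsilon_t\sqrt{\chi_t})$. By Cauchy-Schwarz these means sum to $O(\sqrt{B_n\ln n})=o(B_n)$. The martingale part of $\sum_{t<n}z_t$ is also $o(B_n)$. ■

Theorems 1 and 2 match for every $\alpha$. Letting $\alpha$ increase to 0 shows that $\kappa_0$ is the best possible constant for eventual optimism.

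**Countable classes.** Theorem 1 must allow exceptional parameters, since the single law $\mu_\theta$ is optimistic for $\mu_\theta$ and has no redundancy there. One might then hope to apply [13, Theorem 2] to a countable class, such as the rational parameters, which a Bayesian mixture does dominate. This also fails, even if optimism is demanded only with small probability.

**Theorem 3 (Dense classes).** *Let $\mathcal T$ be finite and complete, and let $p>0$. Suppose that for every $\theta$ in a dense subset of $\Theta$, with probability at least $p$ we have $U(h_t)\ge V_\theta(s_t)$ for all $t$. Then for every regular $\theta$, we have $L_n\to\infty$ with probability at least $p/2$. In particular, no regular $\mu_\theta$ is absolutely continuous with respect to all the laws.*

*Proof.* There are finitely many histories of length $n$. Their probabilities and the optimal values are continuous in the parameter. Hence for every $\theta'\in\Theta$ and every $n$, with probability at least $p$ under $\mu_{\theta'}$ we have $U(h_t)\ge V_{\theta'}(s_t)$ for all $t\le n$.

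Fix a regular $\theta$. Take $v_{s,\pi(s),j}(z)=\theta_{s,\pi(s),j}(z)\delta_j(s,z)$, with $v$ zero for the other actions. By (2), $\partial_vV=R\bar\sigma^2>0$ in every context.

Put $\theta'=\theta+c2^{-k/2}v$. The relative entropy between the two runs up to time $2^k$ is $O(c^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $p/2$. Thus, for some $c'>0$ and all large $k$, the event

$$Z_k=\{G_t\ge c'2^{-k/2}\text{ for all }t\le2^k\}$$

has probability at least $p/2$ under $\mu_\theta$.

Apply the reverse Fatou lemma to the averages $\sum_{k\le K}k^{-1}\mathbf 1[Z_k]\big/\sum_{k\le K}k^{-1}$. It shows that $\sum_k\mathbf 1[Z_k]/k=\infty$ with probability at least $p/2$. On this event $G_t\ge0$ for all $t$.

Now use Lemma 5 with $\eta_t=1/(\sqrt{t+2}\,\ln(t+2))$. Since $\sum_t\eta_t^2<\infty$ and $\mathbb E_t\delta_t\le0$, it gives

$$L_n\ge(1-\gamma)\sum_{t<n}\eta_tG_t-O(1).$$

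On $Z_k$, the times $2^{k-1}<t\le2^k$ contribute at least a constant times $1/k$ to this sum. So $L_n\to\infty$ on the event above. The last claim follows from Lemma 1. ■

## 4 Conclusions

In finite-context environments with positive probabilities and conditionally independent features, the two hypotheses of [13, Theorem 2] are in conflict. For almost every parameter, a finite set of eventually optimistic laws must lose $(\kappa_0-o(1))\ln n\ln\ln n$ in log-likelihood, and two laws can come arbitrarily close to this constant. With a slack of $\alpha\epsilon_t$ the exact constant is $\kappa_\alpha$. It remains positive until the slack reaches the full fluctuation of the estimated value.

These results limit the hypotheses of the convergence theorem. They do not say that an agent without optimism must act badly. They do say that a version of the theorem that covers KT and CTW laws has to weaken optimism as well as absolute continuity.

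## References

1. S. Agrawal, A. Ram, and A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952, version of December 2026.
2. P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 32(1B):1030–1067, 2004.
3. J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. In *Conference on Learning Theory*, 2024. arXiv:2402.08794.
4. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1):36–72, 1964.
5. S. Filippi, O. Cappé, and A. Garivier. Optimism in reinforcement learning and Kullback-Leibler divergence. In *Allerton Conference on Communication, Control, and Computing*, 2010.
6. R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.
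7. A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
8. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30(4):629–636, 1984.
9. G. Shafer and V. Vovk. *Game-Theoretic Foundations for Probability and Finance.* Wiley, 2019.
10. Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.
11. W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15:279–290, 1970.
12. P. Sunehag and M. Hutter. Optimistic AIXI. In *Artificial General Intelligence*, volume 7716 of *LNAI*, pages 312–321. Springer, 2012.
13. P. Sunehag and M. Hutter. Using localization and factorization to reduce the complexity of reinforcement learning. In *Artificial General Intelligence*. Springer, 2015.
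14. J. Veness, K. S. Ng, M. Hutter, W. Uther, and D. Silver. A Monte-Carlo AIXI approximation. *Journal of Artificial Intelligence Research*, 40:95–142, 2011.
15. F. Willems, Y. Shtarkov, and T. Tjalkens. The context tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41:653–664, 1995.
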